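# On the extent of universality of the product $B^{-1}X$ of random matrices with i.i.d. entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(B,X)$ be a real $m\times(m+n)$ matrix, with $B$ square, whose entries are independent copies of a fixed non-constant random variable $\xi$. We let $m\to\infty$ with $n$ fixed, assuming no symmetry, moments or regular variation. We bound from below the tail of an entry of $Z=B^{-1}X$, and prove that the entries are tight if and only if $\xi$ belongs to the Feller class. Within this class we find all subsequential limit laws of a fixed corner of $Z$. Each is a matrix-variate $t$-distribution with rows and columns rescaled by independent factors, whose law solves a fixed point equation. A single $\xi$ can produce an infinite-dimensional family of such limits. By contrast, the least singular value of $B$, divided by its median, has the same limit law throughout the Feller class.

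## 1. Introduction

A scalar problem indicates what to expect. Take independent copies $x_i,y_i$ of a symmetric random variable $\xi$, and form
$$z=\frac{x_1+\dots+x_m}{y_1+\dots+y_m}. \tag{1.1}$$
If $\xi$ is Gaussian, $z$ is Cauchy. If $\xi$ is stable, the law of $z$ still does not depend on $m$. For general $\xi$, Feller [5] showed that such sums can be normalized to be tight, with only non-degenerate limit points, exactly when
$$\limsup_{t\to\infty}\frac{t^2\,\mathbb P(|\xi|>t)}{\mathbb E[\xi^2;\,|\xi|\le t]}<\infty . \tag{F}$$
The non-constant laws satisfying (F), symmetric or not, form the *Feller class*. It contains every domain of attraction, and many laws that belong to none.

An entry of $Z=B^{-1}X$ is a ratio like (1.1), with the terms weighted by the normal vector to $m-1$ columns of $B$. Feinberg [4] proved that $Z$ has a universal matrix-variate $t$-distribution whenever $(B,X)$ has a spherically symmetric density. This extends the Gaussian case of a theorem of Girko [7], which gives the law of a single entry when $\xi$ is symmetric stable. Feinberg asked to which other ensembles Girko's result might be carried over.

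We answer this for large matrices with real i.i.d. entries.

- Outside the Feller class the entries of $Z$ are not even tight (Theorem 2.1).
- Inside it, the $t$-distribution survives in every subsequential limit, up to random diagonal factors (Theorem 3.1). These factors can encode an arbitrary function (Example 2).
- All corners of $Z$ converge along the full sequence exactly when the symmetrization of $\xi$ is attracted to a stable law (Theorem 4.1).
- The least singular value of $B$ obeys Edelman's law, after deterministic normalization, in the whole Feller class (Theorem 4.2).

The earlier results known to us assume either finite variance or power tails. Under moment assumptions there are Girko's arctangent law [7], the Gaussian behavior of the normal vector found by Nguyen and Vu [12], and the universality of the least singular value due to Tao and Vu [13]. Louvaris [11] proved Edelman's law for a symmetric $\alpha$-stable variable plus a symmetric perturbation of finite variance, with $\alpha$ outside a countable set. For symmetric matrices of this kind, Aggarwal, Lopatto and Marcinek [1] found that entries of the median eigenvector are Gaussians divided by square roots of positive stable variables. That is the stable case of the mixtures below. The last two papers use local laws and Dyson Brownian motion. We use neither, and unlike [11] we obtain no rate of convergence.

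Throughout, $\xi$ is real and non-constant. Unless stated otherwise, random matrices and vectors have independent entries distributed as $\xi$, and $g,g_i$ are independent standard Gaussians. Constants $c,C>0$ may depend on the law of $\xi$. By Komlós [10], $\mathbb P(\det B=0)\to0$ for every such law. We put $Z=0$ when $\det B=0$.

## 2. A lower bound on the tail of $B^{-1}X$ for an arbitrary entry law

Let $\tilde\xi=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. For large $m$, define a scale $a_m$ and a probability measure $\lambda_m$ on $[0,\infty)$ by
$$Q(t)=\tfrac12\,\mathbb E\min(1,\tilde\xi^2/t^2),\qquad Q(a_m)=\frac1m,\qquad \lambda_m(dx)=\frac m2\min(1,x^2)\,\mathbb P(|\tilde\xi|/a_m\in dx).$$

**Theorem 2.1.** *For every non-constant $\xi$ there are $c,C>0$ such that, uniformly in $t\ge1$,*
$$\mathbb P(|Z_{11}|\ge t)\ \ge\ c\,m\,\mathbb P(|\tilde\xi|>Cta_m)-o(1). \tag{2.1}$$
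*Moreover, $Z_{11}$ is tight as $m\to\infty$ if and only if $\xi$ satisfies* (F).

The proof uses two lemmas. The first collects standard facts.

**Lemma 2.1.** *The functions $Q(t)$ and $Q_0(t)=\mathbb E\min(1,\xi^2/t^2)$ are comparable for $t\ge1$, and $a_m\ge c\sqrt m$. The following are equivalent:* (F) *for $\xi$;* (F) *for $\tilde\xi$; tightness of $(\lambda_m)$; and the existence of $C,\kappa>0$ with*
$$Q(rt)\le Cr^{-\kappa}Q(t)\qquad(r,t\ge1). \tag{2.2}$$

*Proof.* Since $t^2Q(t)$ is nondecreasing, $Q(t)\ge c/t^2$ for $t\ge1$, and so $a_m\ge c\sqrt m$. Clearly $Q\le2Q_0$. If $\mu$ is a median of $\xi$, then $\mathbb P(|\xi-\mu|>t)\le2\mathbb P(|\tilde\xi|>t)$. Hence $Q_0(t)\le8Q(t)+2\mu^2/t^2\le CQ(t)$.

Put $V(t)=t^{-2}\mathbb E[\xi^2;|\xi|\le t]$. Condition (F) says that $V\ge cQ_0$ for large $t$. Since $tQ_0'(t)=-2V(t)$ almost everywhere, this implies (2.2). Conversely, (2.2) gives a fixed $r$ such that, for large $t$,
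$$Q_0(t)\le Q_0(t/r)-Q_0(t)\le r^2V(t).$$
The same argument applies to $\tilde\xi$.

Finally, for $r\ge1$,
$$\lambda_m((r,\infty))\le mQ(ra_m),\qquad mQ(r^2a_m)\le\lambda_m((r,\infty))+r^{-2}.$$
Thus (2.2) implies tightness. Tightness gives an $r$ with $mQ(ra_m)\le1/4$ for all large $m$. Then $Q(rt)\le Q(t)/2$ for $t\in[a_m,a_{m+1}]$, and (2.2) follows by iteration. ∎

The second lemma limits the contribution of the largest coordinates of a normal vector to its product with an independent vector. For an earlier use of Vapnik–Chervonenkis theory with heavy-tailed matrices, see [9].

**Lemma 2.2.** *There are $\delta,p,C>0$ with the following property. Let $M$ be $(m-1)\times m$, let $v\ne0$ be a vector of $\ker M$ chosen as a function of $M$, and let $\rho$ be the $\lfloor\delta m\rfloor$-th largest of the $|v_i|$. Let $x$ be independent of $M$. Then, with probability tending to one,*
$$\mathbb P\big(|\langle x,v\rangle|\le Ca_m\rho\ \big|\ M\big)\ge p^2 .$$

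*Proof.* Write $a=a_m$ and $d=\lfloor\delta m\rfloor$, and let $I$ index the $d$ largest $|v_i|$. Choose $C_0$ with $mQ_0(a)\le C_0$, and put $p=e^{-C_0}/5$. Let $b=\mathbb E[\xi;|\xi|\le a]$, and for any entry $y$ write $\hat y=y1_{|y|\le a}-b$. This variable is centered, is bounded by $2a$, and has variance at most $C_0a^2/m$.

For fixed signs $\epsilon_j,\epsilon_i'$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(\frac1{2a}\sum_{j,i}\epsilon_j\epsilon'_i\hat M_{ji}\Big)\le e^{C_0m/4}.$$
A union bound over the signs, followed by convexity, shows that with probability tending to one
$$\sum_j\Big|\sum_{i\notin I}\hat M_{ji}v_i\Big|\le C_1a\rho m .$$
At most $pm$ terms of the outer sum can then exceed $C_1a\rho/p$. Also, with probability tending to one, at least $4pm$ rows have all their entries in $[-a,a]$. Since $Mv=0$, at least $3pm$ rows lie in the slab
$$\mathcal S=\Big\{y:\ \Big|\sum_{i\in I}y_iv_i+b\sum_{i\notin I}v_i\Big|\le C_1a\rho/p\Big\}.$$

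We now use the Vapnik–Chervonenkis inequality. If a class of sets cuts out at most $\Delta$ subsets of any $N$ points, the frequencies in $N$ independent samples are uniformly within $p$ of the probabilities, except with probability $8\Delta e^{-Np^2/32}$. For slabs depending on $d$ coordinates, Sauer's lemma gives
$$\Delta\le\binom md\Big(\frac{em}{d+1}\Big)^{2(d+1)}=e^{O(\delta\log(1/\delta))m}.$$
For small $\delta$, therefore, $\mathbb P(x\in\mathcal S\mid M)\ge p$ with probability tending to one.

By Chebyshev's inequality, with conditional probability at least $p$ we have both $\max_{i\notin I}|x_i|\le a$ and $|\sum_{i\notin I}\hat x_iv_i|\le Ca\rho$. Given $M$, this event is independent of $\{x\in\mathcal S\}$. On their intersection, $|\langle x,v\rangle|\le C'a\rho$. ∎

*Proof of Theorem 2.1.* Apply Lemma 2.2 with the columns $B_2,\dots,B_m$ as the rows of $M$. If $B$ is invertible, then
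$$Z_{11}=\langle X_1,v\rangle/\langle B_1,v\rangle .$$
Given $M$, the numerator and denominator are independent. Symmetrization, and Lévy's inequality for the largest summand, give
$$\mathbb P\big(|\langle X_1,v\rangle|\ge tCa\rho\mid M\big)\ge\tfrac14\Big(1-e^{-d\,\mathbb P(|\tilde\xi|>2Cta)}\Big).$$
We may assume $C\ge1$, so the exponent is bounded. Multiplying by $p^2$ and subtracting the probabilities of the exceptional events, including $\{\det B=0\}$, proves (2.1).

If $Z_{11}$ is tight, then so is $(\lambda_m)$ by (2.1), and (F) follows from Lemma 2.1. Conversely, under (F) every subsequence has a further subsequence along which $\lambda_m$ converges. Theorem 3.1 below shows that $Z_{11}$ converges in law along it. ∎

**Example 1.** No moment condition weaker than finite variance ensures tightness. Given a function $0\le h(t)=o(t^2)$, choose $t_j\uparrow\infty$ so fast that $\sum_j j!\,(1+h(t_j))/t_j^2<1$. Let $\mathbb P(\xi=t_j)=j!/t_j^2$, with the remaining mass at $0$. Then $\mathbb Eh(|\xi|)<\infty$. As $t\uparrow t_j$, the ratio in (F) tends to a limit of at least $j!/\sum_{i<j}i!$, which is unbounded in $j$. Thus $Z_{11}$ is not tight.

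## 3. The limit laws of $B^{-1}X$ in the Feller class

In this section we assume (F). Consider a subsequence along which $\lambda_m\to\lambda$ weakly. Put $\sigma^2=\lambda(\{0\})$ and $\Pi(dx)=\lambda(dx)/\min(1,x^2)$ on $(0,\infty)$, and define
$$\Phi(s)=\sigma^2s+\int(1-e^{-sx^2})\,\Pi(dx).$$

**Theorem 3.1.** *Assume* (F)*, and let $\lambda_m\to\lambda$ along a subsequence. There is exactly one law of a random variable $R\in(0,\infty)$ satisfying*
$$\mathbb E\,e^{-s/R}=\exp\big(-\mathbb E\,\Phi(sR)\big)\qquad(s>0). \tag{3.1}$$
*For fixed $k,n$, along the same subsequence,*
$$(Z_{ip})_{i\le k,\,p\le n}\ \Longrightarrow\ \Big(\sqrt{R_i/R'_p}\;T_{ip}\Big)_{i\le k,\,p\le n}. \tag{3.2}$$
*Here the $R_i,R'_p$ are independent copies of $R$, and $T$ is an independent $k\times n$ matrix with density proportional to $\det(1+TT^T)^{-(k+n)/2}$.*

**Remark 3.1.** The law of $T$ is the universal law of [4]. Equation (3.1) is the zero-energy form of the resolvent recursion for heavy-tailed matrices [2, 8]. We derive it directly for null vectors.

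**Remark 3.2.** For $n=1$ the limit is $z_i=\sqrt{R_i/R'_1}\,g_i/g_0$. The empirical distribution of this sequence converges to a random dilate of the law of $\sqrt R\,g$. That law determines the law of $R$, since its characteristic function is $\mathbb Ee^{-t^2R/2}$. Thus the limits (3.2), for $n=1$ and all $k$, determine $R$ up to dilation.

**Remark 3.3.** Along the subsequence,
$$mQ(ta_m)\to q(t):=t^{-2}\Big(\sigma^2+\int_0^t2x\,\Pi((x,\infty))\,dx\Big),$$
and $q$ determines $\lambda$. One may replace $a_m$ by any $a'_m$ for which $mQ(ta'_m)$ has a continuous limit decreasing strictly from $\infty$ to $0$, because $a_m/a'_m$ then converges in $(0,\infty)$. This replaces $\Phi(s)$ by $\Phi(c^2s)$ and $R$ by $R/c$, and leaves (3.2) unchanged.

We first record a growth bound. Let $\varphi$ be the characteristic function of $\xi$. By (F) for $\tilde\xi$, there is $t_1\in(0,1]$ such that
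$$\psi_0(t):=1-|\varphi(t)|^2\ge\tfrac13t^2\,\mathbb E[\tilde\xi^2;|\tilde\xi|\le1/|t|]\ge cQ(1/|t|)\qquad(0<|t|\le t_1). \tag{3.3}$$
Along the subsequence,
$$\tfrac m2\psi_0(t/a_m)\to\psi(t):=\tfrac12\sigma^2t^2+\int(1-\cos tx)\,\Pi(dx),\qquad \Phi(s)=\mathbb E\,\psi(\sqrt{2s}\,g).$$
Hence (2.2) and (3.3) give
$$\psi(t)\ge ct^\kappa,\qquad\Phi(s)\ge cs^{\kappa/2}\qquad(s,t\ge1). \tag{3.4}$$
In particular, either $\sigma>0$ or $\Pi$ has infinite mass.

The proof of Theorem 3.1 requires four lemmas. In the first three, $M$ is an $(m-k)\times m$ matrix with $k$ fixed, and $P$ is the orthogonal projection onto its kernel. By [10], $M$ has full rank with probability tending to one.

**Lemma 3.1.** *Let $k\ge0$, and let $s$ be the least of the $m-k$ singular values of $M$. On $\{s>0\}$ put $\Omega=s^2(M^TM+s^2)^{-1}$. Then $m\sum_i\Omega_{ii}^2$ is tight. Since $P\le\Omega$, so is $m\sum_iP_{ii}^2$.*

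*Proof.* Write $a=a_m$, and fix $\lfloor(m-k)/12\rfloor$ disjoint blocks $J$ of twelve row indices. Call a positive semidefinite matrix $\Gamma$ of order $m-k$ *$K$-rich* if, for at least half of the blocks, its principal submatrix satisfies
$$\Gamma_J\ge \frac{m}{Ka^2}\,\mathrm{Id}.$$

*Step 1: for large $K$, the matrix $\Gamma=(MM^T)^{-1}$ is $K$-rich with probability close to one.* Let $y_j$ be the rows of $M$. By the Schur complement formula, $(\Gamma_J)^{-1}$ is the Gram matrix of the projections of $y_j$, $j\in J$, orthogonally to the other rows. Fix $j_0\notin J$, and let $P'$ project orthogonally to the rows outside $J\cup\{j_0\}$. Then
$$\|(\Gamma_J)^{-1}\|\le\sum_{j\in J}|P'(y_j-y_{j_0})|^2 .$$
The vector $y_j-y_{j_0}$ has independent symmetric entries and is independent of $P'$. When $M$ has full rank, $P'$ has rank $k+13$. Truncating the entries at $ra$, with $r\ge1$, and applying Markov's inequality gives
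$$\mathbb P\big(|P'(y_j-y_{j_0})|^2>Ka^2/(12m)\big)\le2mQ(ra)+Cr^2/K+o(1).$$
By (2.2), this is small if first $r$ and then $K$ is large. Markov's inequality for the number of failing blocks completes the step.

*Step 2: if $\Gamma$ is deterministic and $K$-rich, then*
$$\mathbb P(x^T\Gamma x\le\varepsilon^2m)\le C_K\varepsilon^6\qquad(m^{-1/2}\le\varepsilon\le1). \tag{3.5}$$
Let $(\theta_j)$ be a centered Gaussian vector with covariance $\Gamma/(\varepsilon^2m)$. The probability in (3.5) is at most
$$\sqrt e\ \mathbb E\,e^{-x^T\Gamma x/(2\varepsilon^2m)}=\sqrt e\ \mathbb E\prod_j\varphi(\theta_j)\le\sqrt e\ \mathbb E\,e^{-\frac12\sum_j\psi_0(\theta_j)} .$$
Put $\Lambda=\{t:\psi_0(t)\le\varepsilon^{-\kappa/2}/m\}$. The function $\sqrt{2\psi_0(t)}=\|1-e^{it\tilde\xi}\|_{L^2}$ is even and subadditive. So by (3.3) and (2.2), $\Lambda$ meets each interval of length $t_1$ in a set of diameter at most $C\varepsilon^{-1/2}/a$. Summing the Gaussian density over these intervals gives, for every real $y$,
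$$\mathbb P\Big(y+\frac{g}{\sqrt K\varepsilon a}\in\Lambda\Big)\le C_K\frac{\varepsilon^{-1/2}}a(1+\varepsilon a)\le C_K\sqrt\varepsilon .$$
The last inequality uses $a\ge c\sqrt m$.

On each block that satisfies the richness inequality, $\theta_J$ is the sum of a standard Gaussian vector divided by $\sqrt K\varepsilon a$ and an independent vector. All twelve coordinates therefore lie in $\Lambda$ with probability at most $C_K\varepsilon^6$. Except with twice this probability, at least half of these blocks have a coordinate outside $\Lambda$. In that case $\sum_j\psi_0(\theta_j)\ge c\varepsilon^{-\kappa/2}$. This proves (3.5).

*Step 3: removing a column.* Let $x_i$ be the $i$-th column of $M$, and put
$$\Gamma_i(\eta)=(MM^T-x_ix_i^T+\eta^2)^{-1}.$$
The Sherman–Morrison formula gives $\Omega_{ii}=(1+x_i^T\Gamma_i(s)x_i)^{-1}$. Let $\eta_i$ be the largest $\eta>0$ for which $\Gamma_i(\eta)$ is $2K$-rich, when such an $\eta$ exists. It depends only on the columns other than $x_i$.

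Let $\mathcal E$ be the event of Step 1. Since $\Gamma_i(s)\ge\frac12(MM^T)^{-1}$, on $\mathcal E$ all the $\eta_i$ exist and satisfy $\eta_i\ge s$. Thus, on $\mathcal E$,
$$\Omega_{ii}\le(1+x_i^T\Gamma_i(\eta_i)x_i)^{-1}.$$
Applying (3.5) conditionally on the other columns gives $\mathbb P(\mathcal E,\ m\Omega_{ii}>u)\le C_Ku^{-3}$ for $1\le u\le m$. Since $\Omega_{ii}\le1$, we conclude that $\mathbb E[m\sum_i\Omega_{ii}^2;\mathcal E]\le C_K$. ∎

For a unit vector $w\in\mathbb R^m$, call $\nu_w=\frac1m\sum_i\delta_{\sqrt m\,w_i}$ its *profile*. If $w\in\ker M$, then $w_i^2\le P_{ii}$. Lemma 3.1 therefore shows that the fourth moments of these profiles are tight, uniformly in $w$.

The central step is that all unit vectors in the kernel have nearly the same profile. We prove it by exposing last a few rows that have no large entry, since these act on the kernel like Gaussian rows. A related device, the extraction of vertices of high degree, is used for the rank of sparse graphs in [6]. The concentration step follows Milman's proof of Dvoretzky's theorem.

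**Lemma 3.2.** *Let $k\ge1$, let $h$ be Lipschitz, and put $b_m=\mathbb E[\xi;|\xi|\le a_m]$. With $w,w'$ ranging over the unit vectors of $\ker M$, and $\mathbf 1=(1,\dots,1)^T$,*
$$\sup_{w,w'}|\nu_w(h)-\nu_{w'}(h)|\to0,\qquad \frac{\sqrt m\,|b_m|}{a_m}\,|P\mathbf 1|\to0\qquad\text{in probability.} \tag{3.6}$$

*Proof.* Take any $\varepsilon_m\to0$ with $\varepsilon_m^{-2}\le\log\log m$, and put $u=\varepsilon_ma_m$. Call a row *quiet* if all its entries lie in $[-u,u]$. Since $m\mathbb P(|\xi|>u)\le C\varepsilon_m^{-2}$, the probability $\pi_m$ that a row is quiet satisfies $m\pi_m\to\infty$.

Fix $L\ge2$. Condition the first $L$ rows to be quiet, and then permute all rows at random. The resulting law has density
$$\binom NL\Big/\Big[\binom{m-k}L\pi_m^L\Big]$$
with respect to the original law, where $N$ is the number of quiet rows. This density has mean one and tends to one in probability, hence in $L^1$. Row permutations preserve the kernel. We may therefore assume that the rows $y_1,\dots,y_L$ are conditioned to be quiet.

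Let $b$ and $\tau^2$ be the mean and variance of $\xi$ given $|\xi|\le u$. For large $u$, $\tau^2$ is comparable to $\mathbb E[\xi^2;|\xi|\le u]$. This is clear if the variance of $\xi$ is finite, and otherwise $b^2$ is negligible by the Cauchy–Schwarz inequality. Thus (F) and (2.2) give
$$\tau^2\le Ca_m^2/m,\qquad u^2/\tau^2\le C/Q(u)=o(m).$$

With probability tending to one, the kernel of the remaining rows has dimension $d=k+L$. Let the columns of $U$ be an orthonormal basis of it, and put
$$\gamma_j=U^T(y_j-b\mathbf 1)/\tau\qquad(j\le L).$$
Given $U$, these vectors are independent and centered, with identity covariance. Their fourth-order Lyapunov ratio is at most
$$(4u^2/\tau^2)\sum_i(UU^T)_{ii}^2,$$
which tends to zero in probability by Lemma 3.1. So their conditional law converges, in probability, to that of independent standard Gaussian vectors.

Let $H\subset\mathbb R^d$ be the orthogonal complement of the differences $\gamma_j-\gamma_1$. Then $\ker M\subset UH$. In the limit, $H$ is a uniformly distributed subspace of dimension $k+1$, independent of the average $\bar\gamma$ of the $\gamma_j$.

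Suppose that $h$ is 1-Lipschitz. Then $f(\theta)=\nu_{U\theta}(h)$ is 1-Lipschitz on $S^{d-1}$, so its variance there is at most $1/(d-1)$ by the Poincaré inequality. The oscillation of $f$ on the unit sphere of $H$ is a bounded Lipschitz function of $H$, uniformly in $U$. Take a $\delta$-net of $S^k$ with $n_\delta$ points. The upper limit of the expected oscillation is then at most
$$2\delta+2n_\delta/\sqrt{d-1}.$$
Letting $L\to\infty$ and then $\delta\to0$ proves the first assertion. With $h(t)=t$ and $w'=-w$, it gives $|P\mathbf 1|/\sqrt m\to0$.

For the second assertion, averaging the equations $Py_j=0$ gives $|b|\,|P\mathbf 1|\le\tau|P_H\bar\gamma|$, where $P_H$ projects onto $H$. In the Gaussian limit, $\mathbb E|P_H\bar\gamma|^2=(k+1)/L$. Since $L$ is arbitrary, $\sqrt m\,|b|\,|P\mathbf 1|/a_m\to0$ in probability. Finally,
$$|b_m-b|\le2a_m\mathbb P(|\xi|>u)\le Ca_m/(m\varepsilon_m^2).$$
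It remains to choose $\varepsilon_m\to0$ so slowly that $\varepsilon_m^{-2}|P\mathbf 1|/\sqrt m\to0$ in probability. ∎

**Lemma 3.3.** *Let $U$ be an $m\times l$ matrix with orthonormal columns in $\ker M$, chosen as a function of $M$. Suppose that, along a subsequence, $\lambda_m\to\lambda$ and the profile of the first column of $U$ converges in law to a random measure $\nu$. Then $\nu$ is almost surely symmetric with second moment one.*

*Let $x_1,\dots,x_r$ be independent of each other and of $M$. Jointly with that profile, the vectors $Y_j=\sqrt m\,U^Tx_j/a_m$ converge to vectors that, given $\nu$, are independent with characteristic function*
$$t\mapsto\exp\Big(-\int\psi(|t|\omega)\,\nu(d\omega)\Big),\qquad t\in\mathbb R^l. \tag{3.7}$$

*Proof.* Symmetry follows from (3.6) with $w'=-w$. The second moment is preserved because the fourth moments are tight.

Put $\Psi_m(t)=m\big(1-\mathbb Ee^{it(\xi-b_m)/a_m}\big)$. Note that $b_m^2\le Ca_m^2/m$ and
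$$\mathbb E[\xi-b_m;|\xi|\le a_m]=b_m\mathbb P(|\xi|>a_m).$$
Hence the contribution of $\{|\xi|\le a_m\}$ to $\Psi_m$ has a uniformly bounded second derivative, and a bounded first derivative at $0$. The contribution of $\{|\xi|>a_m\}$ is bounded, and is equicontinuous by (2.2). So $|\Psi_m(t)|\le C(1+t^2)$, and every subsequence of $\Psi_m$ has a locally uniform limit point. The imaginary part of any limit point is odd. Its real part is $\psi$, because
$$\operatorname{Re}\Psi_m(t)=\tfrac m2\psi_0(t/a_m)+|\Psi_m(t)|^2/(2m).$$

For $t\neq0$ and $w=Ut/|t|$ we have
$$\mathbb E[e^{i\langle t,Y_1\rangle}\mid M]=e^{i|t|\sqrt m\,b_m\langle\mathbf 1,w\rangle/a_m}\prod_j\Big(1-\frac{\Psi_m(|t|\sqrt m\,w_j)}m\Big).$$
The first factor tends to one by (3.6). The product differs from $\exp(-\int\Psi_m(|t|\omega)\,\nu_w(d\omega))$ by at most $C_t(1/m+\sum_jw_j^4)$, which tends to zero in probability.

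By (3.6), the profiles $\nu_w$ for different $t$ converge jointly to the same $\nu$. Tightness of the fourth moments lets us pass to the limit in the integral, and the odd part integrates to zero. The limit (3.7) is continuous and positive definite, so it is a characteristic function. Conditional independence of the $Y_j$ gives the joint convergence. ∎

The last lemma concerns the fixed point equation. For a law $R$ on $(0,\infty)$ with finite mean, let
$$S(R)=\sigma^2\,\mathbb ER+\sum_jx_j^2R_j ,$$
where $(x_j)$ is a Poisson process of intensity $\Pi$ and the marks $R_j$ are independent copies of $R$. Then $\mathbb Ee^{-sS(R)}=e^{-\mathbb E\Phi(sR)}$.

Let $\mathcal CR$ be the law of $1/S(R)$. By (3.4) and the formula $\Gamma(r)\,\mathbb ES^{-r}=\int_0^\infty s^{r-1}\mathbb Ee^{-sS}\,ds$, it has finite moments of all positive orders. For the same reason, so does every solution of (3.1). Thus (3.1) reads $\mathcal CR=R$. The map $\mathcal C$ reverses stochastic order, and $\mathcal C(cR)=c^{-1}\mathcal CR$, where multiplication denotes dilation.

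**Lemma 3.4.** *Suppose that $\mathcal C^2R$ is a dilate of $R$ for at least one law $R$. Then $\mathcal C$ has exactly one fixed point, and every such $R$ is a dilate of it.*

*Proof.* For independent $R,R'$, put
$$I(R,R')=\mathbb E\Big[\sigma^2RR'+\int\frac{x^2RR'}{1+x^2RR'}\,\Pi(dx)\Big].$$
This is symmetric, and strictly increasing in each argument for the stochastic order. The Mecke formula for Poisson processes gives
$$I(R,\mathcal CR)=\mathbb E\Big[\frac{\sigma^2\mathbb ER+\sum_jx_j^2R_j}{S(R)}\Big]=1 .$$
Hence $I(R,\mathcal CR)=I(\mathcal C^2R,\mathcal CR)$. It follows that if $R$ and $\mathcal C^2R$ are stochastically comparable, they are equal. In particular, every $R$ in the statement is fixed by $\mathcal C^2$.

We claim that any two fixed points $R_a,R_b$ of $\mathcal C^2$ are comparable. Let $R$ be their least upper bound, whose distribution function is the minimum of theirs. By monotonicity $\mathcal C^2R\ge R$, so $\mathcal C^2R=R$.

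Suppose that $R$ differs from both $R_a$ and $R_b$. Couple the three laws by their quantiles, and use these triples as marks of one Poisson process. Since $\sigma>0$ or $\Pi$ is infinite, we obtain $S(R)>\max(S(R_a),S(R_b))$ almost surely. Repeat the construction with the reciprocals of these three sums as marks. This yields a coupling of the original three laws in which
$$R>\max(R_a,R_b)\qquad\text{almost surely}.$$
But in any coupling, $\max(R_a,R_b)$ stochastically dominates the least upper bound $R$. This contradiction proves the claim.

Every dilate $cR_b$ is also fixed by $\mathcal C^2$. The sets $\{c:cR_b\le R_a\}$ and $\{c:cR_b\ge R_a\}$ are therefore closed and cover $(0,\infty)$. Neither is the whole half-line, so they intersect. Thus the fixed points of $\mathcal C^2$ are dilates of one another.

Applied to $R$ and $\mathcal CR$, this gives $\mathcal CR=cR$ for some $c$. Then $\sqrt c\,R$ is the unique fixed point of $\mathcal C$. ∎

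We can now identify the profile, and with it the limit of $Z$.

*Proof of Theorem 3.1.* Let $v$ be uniform among the unit vectors orthogonal to rows $2,\dots,m$ of $B$. Define $v'$ in the same way from columns $2,\dots,m$. Pass to a further subsequence along which
$$\big(\nu_v,\ \nu_{v'},\ (\sqrt m\,v_i)_{i\ge1}\big)\Longrightarrow\big(\nu,\ \nu',\ (\omega_i)_{i\ge1}\big).$$
By transposition, $(\nu,\nu')$ and $(\nu',\nu)$ have the same law. The coordinates of $v$ are exchangeable, so for bounded continuous $h$,
$$\mathbb E\Big|\frac1l\sum_{i\le l}h(\omega_i)-\nu(h)\Big|^2\le\|h\|_\infty^2/l . \tag{3.8}$$

Fix $l$. The orthogonal complement of the columns $B_{l+2},\dots,B_m$ contains $v'$ and has dimension at least $l+1$. Choose in it, as a function of these columns, an orthonormal $l$-frame $U$ orthogonal to $e_1$. Since $Bv$ is a multiple of $e_1$,
$$\sum_{i\le l+1}v_i\,U^TB_i=0 . \tag{3.9}$$
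By Lemma 3.2, the columns of $U$ have limiting profile $\nu'$. Lemma 3.3 then shows that (3.7), with $\nu'$ in place of $\nu$, is almost surely a characteristic function in every dimension $l$.

Schoenberg's theorem states that a function of $|t|$ with this property equals $\mathbb Ee^{-S|t|^2/2}$ for some random variable $S\ge0$. Here the law of $S$ is determined by $\nu'$, and $S>0$ by (3.4).

In the limit, (3.9) becomes $\sum_{i\le l+1}\omega_i\sqrt{S_i}\,G_i=0$. Given $\nu'$, the $S_i$ are independent copies of $S$, and the $G_i$ are independent standard Gaussian vectors in $\mathbb R^l$. These vectors are in general position, so the $\omega_i$ are either all zero or all nonzero. The first case is excluded by (3.8), because $\nu\ne\delta_0$.

The linear relation among $G_1,\dots,G_{l+1}$ has a uniformly distributed direction. Thus, given $\nu'$, the sequence $(\omega_i/\omega_1)$ is distributed as $(w_i/w_1)$, where $w_i=g_i/\sqrt{S_i}$. By (3.8) and the law of large numbers, $\nu$ is almost surely a dilate of the law of $g/\sqrt S$.

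So $\nu$ is the law of $\sqrt{R_a}\,g$, where $R_a$ is a dilate of $1/S$ with mean one. By symmetry, $\nu'$ is the law of $\sqrt{R_b}\,g$ for some $R_b$ with mean one. Since $\Phi(s)=\mathbb E\psi(\sqrt{2s}\,g)$, formula (3.7) identifies $S$ with $S(R_b)$. Hence $R_a$ is a dilate of $\mathcal CR_b$, and by symmetry $R_b$ is a dilate of $\mathcal CR_a$.

Lemma 3.4 now gives the existence and uniqueness of $R$ in (3.1). It also shows that $\nu$ and $\nu'$ both equal the deterministic law of $\sqrt{R/\mathbb ER}\;g$, whichever further subsequence was chosen.

Finally, let $U$ be an orthonormal $k$-frame orthogonal to $B_{k+1},\dots,B_m$, and write $B'=(B_1,\dots,B_k)$. When $B$ is invertible, the first $k$ rows of $B^{-1}$ form the matrix $(U^TB')^{-1}U^T$. By Lemmas 3.2 and 3.3,
$$\frac{\sqrt{m\,\mathbb ER}}{a_m}\,(U^TB',\,U^TX)\Longrightarrow\big(G\operatorname{diag}(R_i)^{-1/2},\ G'\operatorname{diag}(R'_p)^{-1/2}\big), \tag{3.10}$$
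where $G$ and $G'$ are independent standard Gaussian matrices. The continuous mapping theorem gives (3.2) with $T=G^{-1}G'$. The density of $T$ is given by [4, Theorem 2.1]. ∎

The next example, in the spirit of Doeblin's universal laws, shows how much of the entry law the limit can retain.

**Example 2.** Fix $0<\alpha<2$. Let $\mathcal H$ be the set of continuous functions $h:(0,\infty)\to[0,1]$ that vanish outside $[1,2]$. Choose a sequence $(h_j)_{j\ge2}$ in $\mathcal H$ that has every $h\in\mathcal H$ as a uniform limit point. Let $\xi$ be symmetric, with $|\xi|$ of density
$$c_0\Big(1+\sum_{j\ge2}h_j(x/j!)\Big)x^{-1-\alpha},\qquad x\ge1 .$$
This is within a factor of two of a Pareto density, so (F) holds. *For this single $\xi$, each $h\in\mathcal H$ gives a subsequential limit law of the sequence $(Z_{i1})_{i\ge1}$, and different $h$ give different laws.*

To see this, note that $\mathbb P(|\xi|>(1\pm\eta)t)=(1+O(\eta))\,\mathbb P(|\xi|>t)$. Both $\xi$ and $\xi'$ exceed $\eta t$ in modulus only with probability $O_\eta(t^{-2\alpha})$. Hence $\mathbb P(|\tilde\xi|>t)\sim2\mathbb P(|\xi|>t)$.

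Take $m=\lfloor (j!)^\alpha/c_0\rfloor$ and the scale $a'_m=j!$, along indices for which $h_j\to h$. Dominated convergence gives $\sigma=0$ and $\Pi(dx)=(1+h(x))x^{-1-\alpha}dx$. By Remark 3.3, Theorem 3.1 applies with
$$\Phi_h(s)=C_\alpha s^{\alpha/2}+\int_1^2(1-e^{-sx^2})\,h(x)\,x^{-1-\alpha}dx .$$

Suppose that $h$ and $h'$ give the same limit law. By Remarks 3.2 and 3.3, there is $c>0$ such that $\Phi_h(s)$ and $\Phi_{h'}(cs)$ have the same fixed point $R$. Therefore $\mathbb E\Phi_h(sR)=\mathbb E\Phi_{h'}(csR)$ for all $s$. Letting $s\to\infty$ forces $c=1$. Integrating the difference against $s^{-1-r}ds$ then gives
$$\mathbb ER^r\ \frac{\Gamma(1-r)}r\int_1^2(h-h')(x)\,x^{2r-1-\alpha}dx=0\qquad(0<r<1).$$
Uniqueness of the Mellin transform yields $h=h'$.

## 4. More on random linear systems: the range of validity of the laws of Girko and Edelman

Theorem 3.1 also decides when no subsequence is needed.

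**Theorem 4.1.** *For non-constant $\xi$, the following are equivalent.*

1. *For every $k$, the vector $(Z_{11},\dots,Z_{k1})$ converges in law as $m\to\infty$.*
2. *The function $Q$ is regularly varying of index $-\alpha$, for some $0<\alpha\le2$.*

*In that case (3.2) holds along the full sequence for all $k,n$, with $\mathbb Ee^{-s/R}=\exp(-Cs^{\alpha/2})$.*

**Remark 4.1.** The second condition is the classical criterion for $\tilde\xi$ to be attracted to an $\alpha$-stable law. For the system $Bz=b-Xu$ treated in [4, 7], formula (3.2) gives the joint limit
$$z_i=\Big(\frac1{R'_0}+\sum_{p=1}^n\frac{u_p^2}{R'_p}\Big)^{1/2}\sqrt{R_i}\ \frac{g_i}{g_0}.$$
If $R$ is constant, this is Feinberg's multivariate Cauchy law. If $1/R$ is stable, each $z_i$ is $(1+\sum_p|u_p|^\alpha)^{1/\alpha}$ times a ratio of independent symmetric stable variables, which is Girko's law.

*Proof.* Assume the second condition. Potter's bounds give (2.2), and every limit point of $(\lambda_m)$ has $q(t)=t^{-\alpha}$. So $\lambda_m$ converges, $\Phi$ is a multiple of $s^{\alpha/2}$, and Theorem 3.1 applies.

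Assume the first condition. By Theorem 2.1, (F) holds. Take a subsequence along which $\lambda_m$ converges, with data $\Phi$ and $R$, and put
$$F(s)=\mathbb E\Phi(sR)=-\log\mathbb Ee^{-s/R}.$$
For $\theta>0$, the sizes $\lfloor\theta m\rfloor$, with the scale $a_m$, give the function $\theta\Phi$ by Remark 3.3. By Remark 3.2, its fixed point is a dilate $c_\theta R$. Therefore
$$\theta F(c_\theta s)=F(s/c_\theta)\qquad(s,\theta>0).$$
This says that $1/R$ is strictly stable. So $F(s)=Cs^\beta$ with $0<\beta\le1$, and $\beta$ is determined by the limit law of the $Z_{i1}$.

It remains to recover $\Phi$. The function $f(x)=e^{-\beta x}\Phi(e^x)$ is bounded, because $\Phi(rs)\,\mathbb P(R\ge r)\le F(s)$. It satisfies
$$\mathbb E\big[R^\beta f(x+\log R)\big]=C\qquad(x\in\mathbb R).$$
Also
$$\mathbb ER^\zeta=C^{-\zeta/\beta}\,\frac{\Gamma(1+\zeta/\beta)}{\Gamma(1+\zeta)}$$
has no zero on the line $\operatorname{Re}\zeta=\beta$. By Wiener's Tauberian theorem, convolution with a finite measure whose Fourier transform never vanishes is injective on bounded continuous functions. Hence $f$ is constant.

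Thus $\Phi$ is a multiple of $s^\beta$, and $q(t)=t^{-2\beta}$ since $q(1)=1$. This holds for every limit point, so $Q(ta_m)/Q(a_m)\to t^{-2\beta}$ along the full sequence. Since $Q$ is monotone and $Q(a_{m+1})/Q(a_m)\to1$, it is regularly varying. ∎

The least singular value depends on $R$ only through its mean, and so remains universal even in Example 2. We use Edelman's theorem [3]: a standard real Gaussian $k\times k$ matrix $G$ satisfies
$$\mathbb P(\sqrt k\,s_{\min}(G)>t)\to e^{-t-t^2/2}\qquad(t\ge0).$$

**Theorem 4.2.** *Assume* (F)*. Along any subsequence with $\lambda_m\to\lambda$, and with $R$ as in (3.1),*
$$\mathbb P\Big(\frac{m\,\mathbb ER}{a_m}\,s_{\min}(B)>t\Big)\to e^{-t-t^2/2}\qquad(t\ge0). \tag{4.1}$$
*Consequently, $s_{\min}(B)$ divided by its median converges in law along the full sequence, to the same limit as for Gaussian entries.*

*Proof.* We use the row sampling idea of Tao and Vu [13]. Let $r_i^T$ be the rows of $B^{-1}$, and put
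$$H=\sum_{i\le m}r_ir_i^T,\qquad H_k=\frac mk\sum_{i\le k}r_ir_i^T .$$
Then $\|H\|=s_{\min}(B)^{-2}$. In Lemma 3.1 with $M=B$ we have $|r_i|^2\le2\|H\|\,\Omega_{ii}$. Hence
$$m\sum_i|r_i|^4\big/\|H\|^2\quad\text{is tight}. \tag{4.2}$$
The $r_i$ are exchangeable. Given their unordered collection, the expected squared Hilbert–Schmidt norm of $H_k-H$ is at most $(m/k)\sum_i|r_i|^4$. So for every $\delta>0$,
$$\lim_{k\to\infty}\limsup_{m\to\infty}\ \mathbb P\big(\|H_k-H\|>\delta\|H\|\big)=0 . \tag{4.3}$$

For fixed $k$, (3.10) gives
$$\Big(\frac{a_m}{m\,\mathbb ER}\Big)^2\|H_k\|\Longrightarrow\frac1k\Big\|\sum_{i\le k}\frac{R_i}{\mathbb ER}\,\rho_i\rho_i^T\Big\|, \tag{4.4}$$
where $\rho_i^T$ are the rows of $G^{-1}$. Replace each $R_i/\mathbb ER$ by $1$. Given $G$, this changes the sum by a matrix whose expected squared Hilbert–Schmidt norm is $\operatorname{Var}(R/\mathbb ER)\sum_i|\rho_i|^4$. By (4.2) for Gaussian entries, the right side of (4.4) is therefore $\|G^{-1}\|^2/k$ times a factor that tends to one in probability as $k\to\infty$.

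Edelman's theorem and (4.3) now give (4.1). The limiting distribution function is continuous and strictly increasing on $[0,\infty)$, so the medians converge as well. Since $(\lambda_m)$ is tight, the last assertion follows. ∎
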